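# Calibrating constraint promotion on a second token helps with learning variation in stochastic OT with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri and Storme (2020) leave open a conflict in error-driven learning: categorical data call for less promotion than demotion, while variation calls for equal amounts. A re-ranking rule is given that meets both demands by checking whether an error recurs on a second token of the same underlying form. The rule provably converges, with polynomial error bounds, on *pairwise* data. These include all categorical OT languages, the Ilokano test case, and the simplified Finnish test case. Combined with conjoined constraints and a candidate filter, the rule learns every finite test case generated by stochastic OT with bounded noise. Its cost is polynomial when two quantities are fixed: the number of possible winners in any set of candidates, and the number of constraints that can decide between two candidates. The learner matches the target frequencies but evaluates its ranking values in a nonstandard way. Fitting ranking values for the standard evaluation is shown to be NP-hard, already for pairwise data.

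**Keywords:** phonological variation; Stochastic Optimality Theory; error-driven learning; constraint promotion; convergence.

## 1 Introduction

This article presents an error-driven learner for data generated by stochastic Optimality Theory (OT; Boersma 1997, 1998). It addresses a dilemma due to Magri and Storme (2020; henceforth MS). The *Gradual Learning Algorithm* (GLA) promotes and demotes by the same amount, and it fails on some categorical languages (Pater 2008). The calibrated rule of Magri (2012) promotes less and learns all categorical languages, but MS show that variation sends its ranking values into a free fall. The idea pursued here is that the promotion amount need not be fixed in advance. One error does not tell the learner whether its grammar is wrong or the form simply varies. A second token of the same form does, on average.

There are three results. Like the proofs of MS, they assume bounded noise.

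- **Theorem 1.** With one ranking value per constraint, the rule learns all *pairwise* data (section 3.1) at a polynomial rate, whatever the order of the underlying forms. On finite pairwise test cases, its ranking values converge almost surely. On categorical data, it makes $O(n^2)$ errors in expectation, for $n$ constraints and a suitable constant plasticity.
- **Theorem 2.** The learner departs from standard stochastic OT by adding noise only to the highest constraint on each side of a comparison. Unless RP = NP, no efficient learner can fit all pairwise data with the standard evaluation.
- **Theorem 3.** With conjoined constraints and a filter, the same rule learns every finite stochastic OT test case. If no set of candidates has more than $v$ possible winners and at most $w$ constraints can decide between two candidates, the cost is polynomial for fixed $v$ and $w$. The error bound does not depend on the number of underlying forms or of candidates.

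Earlier guarantees for error-driven ranking concern categorical targets (Tesar and Smolensky 1998; Boersma 2009; Magri 2012, 2016). For variation, MS prove that the GLA succeeds on one test case. General guarantees exist for weighted constraints (Jäger 2007), which give up strict domination. I know of no earlier polynomial guarantee for a general class of variable stochastic OT targets.

Several ingredients are borrowed. The proofs extend Tesar and Smolensky's lower bound on ranking values and Magri's (2012) argument from their sum. Multiplying two independent errors to estimate a squared error is the double sampling of Baird (1995); Johnson et al. (2024) use paired labels to separate noise from ignorance. The production procedure is a pairwise choice Markov chain (Ragain and Ugander 2016). The potential function smooths the asymmetric tropical distance of Comăneci and Joswig (2024). Section 4 adapts decision lists of conjunctions (Rivest 1987; Kearns and Schapire 1994) and local conjunction (Smolensky 1995).

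Section 2 defines the rule, section 3 treats pairwise data, and section 4 treats the general case. Section 5 returns to the dilemma. All proofs are in the appendices.

## 2 OT stochastic error-driven learning with a second token

There are $n$ constraints. Each underlying form $x$ has $m_x$ candidates with distinct violation profiles, where $2\le m_x\le m$. A constraint *prefers* $y$ to $z$ if it assigns fewer violations to $y$. A stochastic OT grammar adds a noise value to each ranking value $\theta_k$, ranks the constraints by the results, and returns the optimal candidate. Noise is drawn afresh for each token.

Except for the target in section 4, the noise values are independent and share a bounded density, positive on $(-\Delta,\Delta)$ and zero elsewhere. The unit of the ranking scale is chosen so that this density is at most 1. For two noise values $\epsilon,\epsilon'$, let $G(g)=\Pr(g+\epsilon>\epsilon')$. This function is 1-Lipschitz, increases strictly from 0 to 1 on $[-2\Delta,2\Delta]$, and satisfies $G(-g)=1-G(g)$.

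The target distribution on the candidates for $x$ is written $p_x$. A candidate with positive probability is a *variant*. A *finite test case* is a finite set of underlying forms, sampled independently with fixed positive frequencies.

The learner compares two candidates through a *duel*. It takes the highest constraint preferring $y$ to $z$ and the highest constraint preferring $z$ to $y$, breaking ties in a fixed order. It adds noise to these two, and the higher one decides. With $\max\emptyset=-\infty$, the probability that $y$ wins is

$$D_\theta(y,z)=G\Big(\max_{k\text{ prefers }y\text{ to }z}\theta_k-\max_{k\text{ prefers }z\text{ to }y}\theta_k\Big).\tag{1}$$

To produce an output, the learner repeatedly picks a rival uniformly among all candidates, and lets it replace the current candidate if it wins their duel. This chain has a unique stationary distribution (lemma 1), which is the learner's *prediction* $q_{\theta,x}$. With two candidates, production amounts to one duel. With ranking values $2\Delta$ apart, it is categorical OT.

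Ranking values start at zero. A round of learning with plasticity $\eta$ runs as in (2).

(2)

a. Receive a token $y$ of an underlying form $x$, and pick a rival $z$ uniformly among the candidates for $x$. If $z=y$, or if $y$ wins a duel against $z$, the round ends.

b. Otherwise the learner has made an *error*. Receive a second token $y'$ of $x$, and hold a fresh duel between $y$ and $z$.

c. Set $s=1$ if $y'=y$ and $z$ wins. Set $s=-1$ if $y'=z$ and $y$ wins. Set $s=0$ otherwise.

d. Promote the highest constraint preferring $y$ to $z$ by $(1-s)\eta$. Demote the highest constraint preferring $z$ to $y$ by $(1+s)\eta$.

| outcome on the second token | promotion | demotion |
|---|---|---|
| the same error | $0$ | $2\eta$ |
| the opposite error | $2\eta$ | $0$ |
| anything else | $\eta$ | $\eta$ |

Table 1: The re-ranking rule.

No special data are needed on a finite test case, which is the setting of MS. After an error, the learner can remember $(x,y,z)$ and ignore the input until $x$ recurs. If $x$ has frequency $f_x$, the expected wait per round is at most $\sum_x f_x\cdot(1/f_x)$, the number of underlying forms. The only datum stored is one error. Outside finite test cases, I assume that a second token is supplied when needed.

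## 3 Pairwise variation

### 3.1 Description of the test cases

Call the data *pairwise* if there is a ranking vector $\theta^*$ such that, for every $x$ and any two of its candidates,

$$p_x(y)=\big(p_x(y)+p_x(z)\big)\,D_{\theta^*}(y,z).\tag{3}$$

A stochastic OT grammar yields pairwise data whenever every form satisfies (4).

(4)

a. The form has one or two variants.

b. Each variant beats each nonvariant with probability 1.

c. If there are two variants, only two of the constraints that distinguish them lie less than $2\Delta$ below the highest such constraint (itself included).

Indeed, (4b) makes the argument of $G$ in (1) at least $2\Delta$ when $y$ is a variant and $z$ is not. By (4c), the standard evaluation of two variants is a duel.

Every categorical OT language satisfies (4), including Pater's counterexample: space the constraints $2\Delta$ apart. So do the two test cases of Boersma and Hayes (2001) in the form given by MS's tables 4 and 11.

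For Ilokano, use five levels $2\Delta$ apart. From the top, these hold the six constraints that never prefer a loser, then Dep-IO(ʔ), then Linearity tied with \*ʔ], then Max-IO(ʔ), and finally Ident-IO[syl].

For simplified Finnish, put \*H.H and \*Ă at $0$, \*Ŏ at $-G^{-1}(.82)$, \*L.L at $4\Delta$, \*Í at $4\Delta+G^{-1}(.71)$, and WTS at $8\Delta$.

### 3.2 Convergence results

Let $x_t$ be the form of round $t$, and let $q_t$ be the prediction for it at the start of that round.

**Theorem 1** *Run (2) on pairwise data.*

*(a) Let the forms be chosen arbitrarily, possibly depending on earlier rounds. Over $T$ rounds with $\eta=T^{-2/3}$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\|p_{x_t}-q_t\|_1^2\ \le\ m^3\big[(\Delta+1)n^2+3n\sqrt m\,\big]\,T^{-1/3}.$$

*(b) On a finite test case, let the plasticity of round $t$ be $t^{-3/4}$. From any initial ranking vector, the ranking values converge almost surely to a vector satisfying (3), and the prediction for every form converges to its target distribution.*

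*(c) Let the data be categorical, the forms arbitrary, and $\eta$ constant. Let $\gamma$ be the least positive value of $G$ at an integer multiple of $\eta$. The expected total number of errors is at most $n^2(\Delta+\eta)/(2\eta\gamma)$. For $\eta=2\Delta$, this is $3n^2/2$.*

Parts (b) and (c) supply the stochastic and the categorical kinds of convergence that MS contrast. Part (a) is also robust: if the tokens of each round are corrupted with probability at most $\lambda$, the bound grows by only $8nm^3\lambda$.

### 3.3 Why the learner succeeds

Consider a form with two candidates. Let the first have target probability $p$ and predicted probability $q$. One round changes the sum of the ranking values by $-\eta(p-q)^2$ on average. Promotion thus balances demotion when the prediction is right, as variation requires. It falls short whenever the prediction is wrong, as Magri's (2012) argument requires.

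No rule based on one token can have this property. Its expected effect on the sum is an affine function of $p$. Such a function cannot vanish at $p=q\in(0,1)$ and be negative on both sides.

It remains to see that the sum cannot fall forever. Measure each constraint by its excess $\theta_k-\theta_k^*$ over the target. A constraint is demoted on average only when it is too high relative to some opposing constraint, so its excess is not the smallest. The smallest excess therefore acts as a floor, apart from sampling fluctuations. Since the sum has a floor, the squared errors that drive it down must die out.

### 3.4 Why the standard evaluation is given up

Duels and the standard evaluation agree at a target satisfying (4). They need not agree at the vector that the learner finds. That vector may leave a third constraint close to the two that decide a duel. The duel ignores it, while the standard evaluation does not. This discrepancy cannot be repaired efficiently.

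**Theorem 2** *For each noise density as in section 2, there is a constant $\tau>0$ with the following property. Given a finite test case with two candidates per form and rational probabilities, it is NP-hard to distinguish these two cases:*

*(i) some stochastic OT grammar satisfying (4) generates it exactly;*

*(ii) every stochastic OT grammar misses some probability by more than $\tau$.*

*Moreover, unless RP = NP, no randomized polynomial-time algorithm finds, in case (i) and with probability at least $2/3$, ranking values whose standard evaluation is within $\tau$ on every form.*

## 4 Arbitrary variation

### 4.1 Description of the test cases

Condition (4) can fail when two tied constraints oppose a third, as in Anttila (1997). It can also fail when a form varies at several sites, or when a loser is excluded only by several variants jointly.

Now let the target be any stochastic OT grammar $\theta^*$ whose noise values lie in $(-\Delta,\Delta)$ and almost surely produce no ties. Their joint distribution is arbitrary and unknown to the learner. The learner knows bounds $v\ge2$ and $w\ge1$ as in (5).

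(5)

a. In any subset of the candidates for a form, at most $v$ members have a positive probability of being the best in that subset.

b. For any two candidates for a form, at most $w$ of the constraints that distinguish them lie less than $2\Delta$ below the highest such constraint (itself included).

The bounds $v=m$ and $w=n$ always hold. Small values express the observation of MS that a large test case can have a small core.

### 4.2 Simplifying the constraint set

A *core* on $u$ slots lists at most $w$ constraints for each pair of slots, and marks each of them as preferring one slot or the other. It *matches* a list of $u$ candidates if every listed constraint has the marked preference. The empty core matches every list of its length.

For each core $\kappa$ on $u$ slots, $2\le u\le v$, and each ordered pair $(i,j)$ of distinct slots, introduce a *conjoined constraint* $C_{\kappa,i,j}$. On a list that $\kappa$ matches, it prefers the $i$th candidate to the $j$th. It has no other preferences. These constraints state preferences directly and do not count violations, but (1) and (2) need nothing more.

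### 4.3 Simplifying the candidate set

A *filter* is a core on $v+1$ slots together with one of its slots. Filters have their own ranking values, initially zero. A round runs as in (6).

(6)

a. List the candidates for $x$ in a fixed order. While more than $v$ remain, take the first $v+1$, select the highest filter whose core matches them (breaking ties in a fixed order), and remove the candidate in that filter's slot.

b. Predict as in section 2, using the conjoined constraints on the list of survivors.

c. Receive a token $y$. If $y$ was removed, demote the responsible filter by 1 and end the round. Otherwise carry out (2) on the survivors with the conjoined constraints.

### 4.4 Convergence results

The number of filters and the number of conjoined constraints are each at most

$$N=(v+1)^3(2n+1)^{wv(v+1)/2}.$$

The learner thus keeps at most $2N$ ranking values, and a round takes a number of steps polynomial in $N$ and $m$.

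**Theorem 3** *Run (6) on a stochastic OT target with bounded noise satisfying (5). Almost surely, filters are demoted at most $N^2$ times in total. Furthermore:*

*(a) Let the forms be chosen arbitrarily, possibly depending on earlier rounds. Over $T$ rounds with $\eta=T^{-2/3}$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\|p_{x_t}-q_t\|_1^2\ \le\ (2\Delta+48)\,(vN)^3\,T^{-1/3}.$$

*(b) On a finite test case, with plasticity $t^{-3/4}$ in round $t$, almost surely all ranking values converge and the prediction for every form converges to its target distribution.*

For $v=m$ and $w=n$, the learner in effect memorizes tableaux. The substance of the theorem lies in fixed $v$ and $w$. The bound is then polynomial in $n$ even if no underlying form appears in more than one round, so the learner generalizes.

## 5 Conclusions

The dilemma of MS concerns one quantity, the average change in the sum of the ranking values. It should be zero at a correct grammar and negative elsewhere. With one token per update, this quantity is affine in the target probabilities, and the two demands conflict. With two tokens it can be quadratic, and both are met. On finite test cases, the extra memory needed is one stored error.

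The results have limits. The learner does not output a standard stochastic OT grammar, and theorem 2 explains why an efficient learner cannot be expected to. The cost in theorem 3 is exponential in $v$ and $w$, and I do not know the best exponent. The bounds are worst-case guarantees, and I have not run simulations to measure the learner's speed in practice.

## A Theorem 1

This appendix uses only two properties of the constraints. No constraint prefers both $y$ to $z$ and $z$ to $y$, and any two candidates are distinguished by some constraint. It therefore also applies to conjoined constraints.

Fix a form $x$ and a current vector $\theta$, and write $p=p_x$ and $D=D_\theta$. For distinct candidates, $D(y,z)+D(z,y)=1$. Define

$$R(y,z)=p(y)D(z,y)-p(z)D(y,z)=p(y)-\big(p(y)+p(z)\big)D(y,z).\tag{7}$$

Then $R(z,y)=-R(y,z)$ and $|R|\le1$. Call an ordered pair *deficient* if $R(y,z)>0$. There are at most $m_x^2/2$ such pairs. Let $L_x(\theta)$ be the sum of $R^2$ over them. This is a continuous function of $\theta$, and it vanishes exactly when $\theta$ satisfies (3) for $x$.

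**A.1** The first lemma bounds the prediction error by $L_x$.

**Lemma 1** *The production chain has a unique stationary distribution $q$, and $\|p-q\|_1^2\le2m^2L_x(\theta)$.*

*Proof.* The transition matrix has $P(y,z)=D(z,y)/m_x$ for $z\ne y$, and $P(y,y)\ge1/m_x$. In columns $y$ and $z$, rows $y$ and $z$ therefore share mass at least $(D(y,z)+D(z,y))/m_x=1/m_x$. Hence $P$ contracts the $\ell_1$ distance between distributions by the factor $1-1/m_x$. This gives uniqueness, and also $\|p-q\|_1\le m_x\|pP-p\|_1$.

By (7), $(pP-p)(z)=\sum_{y\ne z}R(y,z)/m_x$. So $\|p-q\|_1$ is at most twice the sum of $R$ over deficient pairs. By Cauchy–Schwarz, this is at most $m\sqrt{2L_x(\theta)}$. □

**A.2** The second lemma computes the average update. Let $a(y,z)$ be the highest constraint preferring $y$ to $z$, and let $e_k$ be the $k$th unit vector. Both $a(y,z)$ and $a(z,y)$ exist whenever $p(y)D(z,y)>0$: the first by (3), the second because $D(z,y)>0$.

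**Lemma 2** *On pairwise data, the change $h$ of the ranking vector in a round on $x$ satisfies*

$$\mathbb E\,h=\frac{\eta}{m_x}\sum_{(y,z)\text{ deficient}}\Big[(R-R^2)\,e_{a(y,z)}-(R+R^2)\,e_{a(z,y)}\Big],\tag{8}$$

*where $R=R(y,z)$. In particular, $\mathbb E\sum_kh_k=-2\eta L_x(\theta)/m_x$.*

*Proof.* An error with token $y$ and rival $z$ has probability $p(y)D(z,y)/m_x$. The second token and the second duel are independent of it, so the conditional mean of $s$ is $R$. The conditional mean of $h$ is thus

$$\eta\big[(1-R)e_{a(y,z)}-(1+R)e_{a(z,y)}\big].$$

An error with token $z$ and rival $y$ has probability $p(z)D(y,z)/m_x$. The conditional mean of $s$ is then $-R$, so the conditional mean of $h$ is the negative of the same vector. The two probabilities differ by $R/m_x$. Summing over unordered pairs gives (8). □

**A.3** The third lemma is the main step. Let $\theta^*$ be any vector satisfying (3), and put $d=\theta-\theta^*$. For $\beta>0$, define

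$$U(\theta,\theta^*)=\sum_kd_k-n\min_kd_k,\qquad \Lambda_\beta(d)=\frac1\beta\ln\sum_ke^{-\beta d_k},\qquad V_\beta(\theta)=\sum_kd_k+n\Lambda_\beta(d).$$

The quantity $\Lambda_\beta$ is the logarithm of the $\ell_\beta$ norm of $(e^{-d_k})_k$. Hence $V_\beta$ is nonincreasing in $\beta$, and

$$0\le U\le V_\beta\le U+(n\ln n)/\beta.\tag{9}$$

**Lemma 3** *On pairwise data, with $\beta=\sqrt{m/\eta}$,*

$$\mathbb E\,V_\beta(\theta+h)\le V_\beta(\theta)-\frac{2\eta}{m}L_x(\theta)+3n\sqrt m\,\eta^{3/2}.\tag{10}$$

*Suppose that, with probability at most $\lambda$, the update is replaced by another update of the form (2d) or by no update. Then (10) holds with $8n\eta\lambda$ added on the right.*

*Proof.* Let $(y,z)$ be deficient, and let $b=a(z,y)$. Let $c$ be the constraint that is highest under $\theta^*$ among those preferring $y$ to $z$. Write $g$ and $g^*$ for the argument of $G$ in (1) under $\theta$ and under $\theta^*$. Then

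$$g\ge\theta_c-\theta_b,\qquad g^*\le\theta^*_c-\theta^*_b.$$

By (3) and (7), $R=(p(y)+p(z))(G(g^*)-G(g))$. Since $R>0$ and $G$ is nondecreasing and 1-Lipschitz,

$$R\le g^*-g\le d_b-d_c\le d_b-\min_kd_k.\tag{11}$$

Let $\pi_k=e^{-\beta d_k}/\sum_je^{-\beta d_j}$. By (11), $\pi_b\le e^{-\beta R}$, and therefore $R\pi_b\le1/(e\beta)$. In (8), the coefficient $R-R^2$ is nonnegative and $R+R^2\le2R$. Hence

$$-\mathbb E\,[\pi\cdot h]\le\frac{\eta}{m_x}\cdot\frac{m_x^2}{2}\cdot\frac{2}{e\beta}\le\frac{\eta m}{\beta}.$$

The gradient of $\Lambda_\beta$ is $-\pi$. Its second derivative in direction $h$, at any point, is $\beta$ times a variance of the entries of $h$. It is thus at most $\beta\|h\|_\infty^2\le4\beta\eta^2$. By Taylor's theorem,

$$\mathbb E\,\Lambda_\beta(d+h)\le\Lambda_\beta(d)+\frac{\eta m}{\beta}+2\beta\eta^2=\Lambda_\beta(d)+3\sqrt m\,\eta^{3/2}.$$

Multiplying by $n$ and adding the last identity of lemma 2 gives (10).

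Finally, any update of the form (2d) changes $V_\beta$ by at most $2\eta+2n\eta\le4n\eta$. Replacing one update by another thus alters the outcome by at most $8n\eta$. □

**A.4** *Proof of theorem 1(a).* Sort the entries of $\theta^*$, and shorten to $2\Delta$ every longer gap between consecutive entries. This preserves their order and every difference below $2\Delta$. All other differences remain at least $2\Delta$, so (3) still holds.

Translate $\theta^*$ so that its largest entry is 0. At $\theta=0$ we then have $U\le\Delta n^2$. Since $\eta\le1$, we have $\beta\ge1$, and (9) gives $V_\beta\le(\Delta+1)n^2$ initially.

Apply (10) conditionally on the past and on $x_t$, sum over the rounds, and use $V_\beta\ge0$. Writing $\theta_t$ for the vector at the start of round $t$,

$$\frac{2\eta}{m}\sum_{t=1}^T\mathbb E\,L_{x_t}(\theta_t)\le(\Delta+1)n^2+3n\sqrt m\,\eta^{3/2}T.$$

By lemma 1,

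$$\frac1T\sum_{t=1}^T\mathbb E\,\|p_{x_t}-q_t\|_1^2\le m^3\Big[\frac{(\Delta+1)n^2}{\eta T}+3n\sqrt{m\eta}\Big].\tag{12}$$

Set $\eta=T^{-2/3}$. For corrupted tokens, let the learner skip any update for which a required constraint does not exist. The last clause of lemma 3 then adds $8nm^3\lambda$ to (12). □

**A.5** *Proof of theorem 1(b).* I use the following theorem of Robbins and Siegmund (1971). Let $V_t,A_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$ for a summable sequence of constants $B_t\ge0$. Then, almost surely, $V_t$ converges and $\sum_tA_t<\infty$.

Let $\bar L=\sum_xf_xL_x$, and let $Z$ be its zero set, which is nonempty. Put $\eta_t=t^{-3/4}$ and $\beta_t=\sqrt{m/\eta_t}$. Fix $\theta^*\in Z$ and let $V_t=V_{\beta_t}(\theta_t)$. Since $\beta_t$ increases, lemma 3 gives

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\frac{2\eta_t}{m}\bar L(\theta_t)+3n\sqrt m\,t^{-9/8}.$$

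Almost surely, then, $V_t$ converges and $\sum_t\eta_t\bar L(\theta_t)<\infty$. By (9), $U(\theta_t,\theta^*)$ converges too.

Apply this to a countable dense subset of $Z$. Since $U$ is Lipschitz in its second argument, almost surely $U(\theta_t,\theta^*)$ converges for all $\theta^*\in Z$ at once.

The sum of the ranking values also converges almost surely. By lemma 2, the conditional means of its increments are bounded in absolute value by $2\eta_t\bar L(\theta_t)$, which is summable. The increments themselves are bounded by $2\eta_t$, so the remaining martingale has summable variances.

Together, bounds on $U$ and on the sum bound $\theta_t$. Since $\sum_t\eta_t=\infty$, we have $\liminf\bar L(\theta_t)=0$. Some subsequence therefore converges to a point $\theta^\circ\in Z$. Both $U(\theta_t,\theta^\circ)$ and $\sum_k(\theta_{t,k}-\theta^\circ_k)$ converge, and they tend to zero along that subsequence. Hence both tend to zero, which forces $\theta_t\to\theta^\circ$.

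Lemma 1 now gives convergence of the predictions. The argument holds for any initial vector and any initial value of $t$. □

**A.6** *Proof of theorem 1(c).* Number the constraints by decreasing $\theta^*$. I claim that $\theta_k\ge-(k-1)(2\Delta+2\eta)$ at all times. This holds initially.

Suppose that $b$ is demoted after an error with token $y$ and rival $z$. The data are categorical, so by (3) some constraint $c<b$ prefers $y$ to $z$. Since $z$ won the duel, $\theta_b>\theta_c-2\Delta$. The demotion is at most $2\eta$, so the claim is preserved.

The sum of the ranking values thus never falls below $-n^2(\Delta+\eta)$. On categorical data, $s$ is 0 or 1, and an error changes the sum by $-2\eta s$. So at most $n^2(\Delta+\eta)/(2\eta)$ errors have $s=1$.

Given an error, $s=1$ has probability $D(z,y)>0$. All ranking values are multiples of $\eta$, so this probability is at least $\gamma$. The bound follows. For $\eta=2\Delta$, we have $\gamma=G(0)=1/2$. □

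## B Theorem 2

*Proof.* The reduction is from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978; Garey and Johnson 1979, problem LO4). An instance is a family of three-element sets of variables, called clauses. The question is whether some assignment makes exactly one variable true in each clause.

Choose $0<\delta<1/24$ such that $\rho=G(\delta-2\Delta)$ is rational. Note that $\Delta\ge1/2$, since the density is at most 1. Choose

$$0<\tau<\min\{\rho,\ G(2\delta-2\Delta)-\rho,\ 1/12\}.$$

Use one constraint per variable, and two further constraints $B$ and $B'$. Write $(K:K')$ for a form whose first candidate is preferred by the constraints in $K$ and whose second is preferred by those in $K'$. The test case has the following forms, with these probabilities for the first candidate:

- the form $(B:B')$, with probability $\rho$;
- for each clause $K$, the form $(K:B)$, with probability $1/2$;
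- for each clause $K$, the form $(K:B')$, with probability $\rho$.

Given a solution, put $B$ and the true variables at $0$, the false variables at $-2\Delta$, and $B'$ at $2\Delta-\delta$. This grammar satisfies (4) and generates the test case exactly.

Conversely, suppose that the standard evaluation of $\theta$ is within $\tau$ on every form. Translate $\theta$ so that $\theta_B=0$, and call a variable true if its ranking value exceeds $-1/12$.

The form $(B:B')$ gives $G(-\theta_{B'})<G(2\delta-2\Delta)$, so $\theta_{B'}>2\Delta-2\delta$. The first candidate of $(K:B')$ has positive probability, because $\tau<\rho$. Some variable of $K$ therefore lies above $\theta_{B'}-2\Delta>-1/12$, and is true.

If two variables of $K$ were true, the first candidate of $(K:B)$ would have probability at least

$$\Pr\big(\max(\epsilon_1,\epsilon_2)-\tfrac1{12}>\epsilon_3\big)\ge\tfrac23-\tfrac1{12}>\tfrac12+\tau,$$

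since the density of $\epsilon_3$ is at most 1. So each clause has exactly one true variable.

This proves the hardness claim. A solution can be read off any vector that fits within $\tau$ and then checked, which proves the claim about randomized algorithms. □

## C Theorem 3

Number the original constraints by decreasing $\theta^*$. The *score* of a core is the sum of $2^{-k}$ over all pairs of slots and all constraints $k$ listed for that pair. Scores are used only in the analysis.

**C.1** The first lemma of this appendix identifies the core that governs a list.

**Lemma 4** *Among the cores matching a list of candidates, exactly one has the highest score; call it the true core of the list. Two lists with the same true core have the same target distribution of the winning slot.*

*Proof.* The score is maximized separately for each pair of slots. The unique best choice is the first $w$ constraints that distinguish the two candidates, or all of them if there are fewer.

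By (5b), every omitted distinguishing constraint lies at least $2\Delta$ below the highest one, so it never decides the comparison. For each noise vector, the true core thus determines the outcome of every pairwise comparison. Hence it determines the winning slot. □

**C.2** The next lemma applies Tesar and Smolensky's (1998) argument to the filters.

**Lemma 5** *Almost surely, filters are demoted at most $N^2$ times.*

*Proof.* Let $\kappa_1,\kappa_2,\dots$ be the true cores of lists of length $v+1$, in order of nonincreasing score. By (5a) and lemma 4, each $\kappa_r$ has a slot that wins with probability zero in every list whose true core is $\kappa_r$. Let $F_r$ be the filter consisting of $\kappa_r$ and such a slot.

I claim that the value of $F_r$ is always at least $-(r-1)$. This holds initially. Suppose that $F_r$ is demoted for removing the token $y$ from some list. Almost surely $y$ is a variant, so it wins in that list with positive probability. The true core of the list is therefore not $\kappa_r$. Since $\kappa_r$ matches the list, the true core has a higher score, and it is $\kappa_{r'}$ for some $r'<r$.

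The filter $F_r$ was selected although $F_{r'}$ also matched. Its value was thus at least that of $F_{r'}$, and so at least $-(r-2)$. The claim survives the demotion.

Every list is matched by some $F_r$, so any selected filter has value at least $-(N-1)$. No filter falls below $-N$, and there are at most $N$ filters. □

**C.3** The last lemma shows that conjunction makes the data pairwise. For a list $S$ of between 2 and $v$ candidates, let $\tilde p_S$ be the target distribution of the best candidate in $S$.

**Lemma 6** *There is one ranking vector for the conjoined constraints under which all the distributions $\tilde p_S$ satisfy (3).*

*Proof.* For each $u$, order the cores on $u$ slots by nonincreasing score. Let $\kappa$ be the $r$th. Let $\sigma$ be the distribution of the winning slot given by lemma 4, or the uniform distribution if $\kappa$ is the true core of no list.

Choose numbers $g_{ij}=-g_{ji}$ in $[-2\Delta,2\Delta]$ with $G(g_{ij})=\sigma_i/(\sigma_i+\sigma_j)$. Take $g_{ij}=0$ if the denominator vanishes. Give $C_{\kappa,i,j}$ the value $-3\Delta r+g_{ij}/2$.

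All the constraints of an earlier core then lie above all those of a later core. In any list, the duel between slots $i$ and $j$ is therefore decided by the two constraints of the true core. Their values differ by $g_{ij}$, which yields (3). □

**C.4** *Proof of theorem 3.* Lemma 5 gives the first claim.

For (a), let $S_t$ be the list of survivors in round $t$, and let $\mu_t$ be the probability that $p_{x_t}$ assigns to the removed candidates. Given the past and $x_t$, a filter is demoted with probability $\mu_t$. So $\sum_t\mathbb E\,\mu_t\le N^2$.

Couple each token with the *ideal token* that is best in $S_t$ under the same noise vector. The two coincide whenever the real token is a survivor. Hence $\|p_{x_t}-\tilde p_{S_t}\|_1\le2\mu_t$. Also, the update of the conjoined constraints differs from the update on ideal tokens with probability at most $2\mu_t$.

The ideal data are pairwise by lemma 6, with at most $N$ constraints and at most $v$ candidates. Repeat the derivation of (12), using the last clause of lemma 3 with $\lambda=2\mu_t$:

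$$\frac1T\sum_{t=1}^T\mathbb E\,\|\tilde p_{S_t}-q_t\|_1^2\le v^3\Big[\frac{(\Delta+1)N^2}{\eta T}+3N\sqrt{v\eta}+\frac{16N^3}{T}\Big]\le(\Delta+20)(vN)^3T^{-1/3}.$$

Since $\|p_{x_t}-q_t\|_1^2\le8\mu_t+2\|\tilde p_{S_t}-q_t\|_1^2$, part (a) follows.

For (b), fix a round $t_0$. Consider an auxiliary run that agrees with the real one before $t_0$, then freezes the filters and receives ideal tokens. Conditionally on the past, it is a run of (2) on a finite pairwise test case. By theorem 1(b), its ranking values almost surely converge, and its predictions converge to the distributions $\tilde p_S$ on the frozen lists.

Now consider the event that no filter is demoted from $t_0$ on. Almost surely, every variant of every form occurs infinitely often as a first token. On this event, therefore, the frozen lists contain all variants. Then $\tilde p_S=p_x$ for each form $x$ with list $S$, and the auxiliary run coincides with the real run. By lemma 5, the union of these events over $t_0$ has probability 1. □
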